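# The Exact Exponent of the Expected RIP for the Modulated Wideband Converter

Claude

*Autonomous unpublished manuscript*

*Abstract*—The expected restricted isometry property (ExRIP) asks that a fixed sensing matrix preserve the energy of a random sparse vector within a factor $1\pm\delta$. Mishali and Eldar proved it for the modulated wideband converter with $m$ channels and symmetrically distributed nonzeros, with failure probability about $1/(m\delta^2)$. We show that the failure probability can be made exponentially small, and we determine the best exponent. For $\delta\le1/2$ and sign patterns much longer than $m$, a single choice of patterns gives failure probability $\exp\{-(1-o(1))\,m(\delta-\ln(1+\delta))\}$. This holds simultaneously for all sparsity levels and all distributions, and even for worst-case nonzero values. After a scalar gain, the exponent is optimal among all complex matrices. Most sign patterns attain it. We also show how to certify given patterns and how to construct optimal ones deterministically.

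*Index Terms*—Compressed sensing, derandomization, expected restricted isometry property, large deviations, modulated wideband converter.

## I. INTRODUCTION

Each channel of a sub-Nyquist sampler costs a mixer, a filter and a converter, so the designer wants as few channels as possible. The modulated wideband converter (MWC) [2] multiplies its input by $m$ periodic sign waveforms and samples the products at a low rate. The waveforms are fixed when the device is built. The signals that it will meet are not known at that time.

Mishali and Eldar [1] introduced the ExRIP to measure the conditioning of such a device on random sparse inputs. Their main theorem gives failure probability $\epsilon$ with about $1/(\epsilon\delta^2)$ channels, provided that the nonzeros are symmetrically distributed. In Section III we review this theorem and the later guarantees. Those that reach a logarithmic dependence on $1/\epsilon$ pay for it with a factor that grows with the sparsity or the pattern length, or with patterns tailored to one signal distribution.

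In Section IV we remove these costs and find the exact constant. For $\delta=\sqrt2-1$, the value used in [1], the requirement of about $5.83/\epsilon$ channels becomes asymptotically $14.8\ln(1/\epsilon)$. With a digital gain it becomes $10.4\ln(1/\epsilon)$, and no complex matrix does better for all sparsity levels. The same patterns serve every sparsity level and every set of nonzero values.

The proofs, given in Section V, rest on two observations. First, an average over random supports is a symmetric polynomial in the nonzero values, so a subexponential number of test signals controls all signals. Second, real patterns lose half of the exponent on conjugate-symmetric inputs, but the rarity of these inputs exactly compensates for the loss.

## II. THE MODULATED WIDEBAND CONVERTER

### A. Sensing

Let $S\in\{\pm1\}^{m\times M}$ hold the sign patterns in its rows, and let $F$ be the DFT matrix. As in [1], the scaled sensing matrix is

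$$\Phi=\frac{SF}{\sqrt{mM}}=\frac{SU}{\sqrt m},\qquad U_{nj}=\frac{e^{-2\pi \mathrm i nj/M}}{\sqrt M},\quad n,j\in\mathbb Z_M .$$

We call $n$ a time slot and $j$ a frequency. The order of the columns will play no role.

### B. Signal Model

*Definition 1 ([1]):* A matrix $\Psi$ has the ExRIP with probability $p$ if

$$(1-\delta)\|u\|^2\le\|\Psi u\|^2\le(1+\delta)\|u\|^2 \tag{1}$$

holds with probability at least $p$, where $u$ has a uniformly random support of size $K$ and i.i.d. nonzeros.

We work with a more demanding model. Fix an arbitrary unit vector $x\in\mathbb C^M$. Let $x_\pi$ be obtained by moving the entry $x_i$ to frequency $\pi(i)$, where $\pi$ is a uniform permutation. The vector $u$ of Definition 1 has the same law as $u_\pi$. By conditioning on $u$, any bound that holds for all $x$ therefore gives the ExRIP for every $K$ and every distribution.

## III. KNOWN CONDITIONING GUARANTEES

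### A. The Second-Moment Guarantee

For symmetric nonzeros, [1, Th. 2] gives $p\ge1-V/\delta^2$. Here $V$ is the mean squared distortion, expressed through three correlation measures of $S$ and two moments of the distribution. For maximal and Gold codes with complex signals, $V\approx1/m$.

### B. Statistical-RIP Guarantees

Calderbank, Howard and Jafarpour [3] treat fixed values on a random support, for matrices with a group structure. The model $x_\pi$ is the weak RIP of Bajwa, Calderbank and Mixon [4]. Their coherence-based theorem requires $m\ge2K\log M$. Tropp [5] and Barg, Mazumdar and Wang [6] prove the stronger statement that (1) holds for all vectors on a random support, which forces $m\ge K$. In all of these results $m$ grows at least linearly with $K$.

### C. RIP and Johnson–Lindenstrauss Guarantees

Krahmer and Ward [7] show that the RIP of order $O(\ln(1/\epsilon))$, combined with independent random signs, preserves a fixed vector with probability $1-\epsilon$. For random $S$ this covers all symmetric distributions, at the price of a factor $\ln M$ in $m$. Hanson–Wright inequalities for sparse or permuted vectors [8], [9] give exponential tails in terms of matrix norms, but they do not identify the exponent.

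The Johnson–Lindenstrauss lemma for sign matrices [10] bounds a probability over $S$. By averaging, it yields good patterns for one prescribed $K$ and distribution. These patterns may depend on the distribution, and the exponent is half of the one obtained below. Optimal constants for *random* embeddings are known [11]–[13], and our converse adapts the argument used there. To our knowledge, no earlier result gives one fixed matrix that serves all $x$ with $m=O(\delta^{-2}\ln(1/\epsilon))$, independently of $K$ and $M$.

**TABLE I: Channels needed for failure probability $\epsilon$**

| Guarantee | Nonzero values | Channels $m$ |
|---|---|---|
| Mishali–Eldar [1] | random, symmetric | $\approx\delta^{-2}\epsilon^{-1}$ |
| Statistical RIP [3]–[6] | arbitrary | at least of order $K$ |
| Via Krahmer–Ward [7] | random, symmetric | $O(\delta^{-2}\ln(1/\epsilon)\ln M)$ |
| Averaging [10] over $S$ | one prescribed law | $(4+o(1))\,\delta^{-2}\ln(1/\epsilon)$ |
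| This paper | arbitrary | $(2+o(1))\,\delta^{-2}\ln(1/\epsilon)$, optimal |

Here $o(1)$ refers to $\delta,\epsilon\to0$ and $M/m\to\infty$.

## IV. CONDITIONING OF THE MWC

### A. The ExRIP Exponent

Let $0<\delta\le1/2$, and set

$$J(b)=b-1-\ln b,\qquad g=\frac{\delta}{\operatorname{artanh}\delta},\qquad b_\pm=\frac{1\pm\delta}{g}.$$

Since $b_+-b_-=\ln(b_+/b_-)$, we may define $I(\delta)=J(b_+)=J(b_-)$. Elementary estimates give

$$\max\{1-\delta,\tfrac6{11}\}\le b_-<1<1+\delta\le b_+\le\tfrac53,\qquad \delta^2/3\le J(1+\delta)\le I(\delta)\le\delta^2 .$$

We call $b_-$, $1+\delta$ and $b_+$ the *thresholds*. For a threshold $b$, put

$$\tau=mJ(b),\qquad\lambda=1-1/b\in[-\tfrac56,\tfrac25],\qquad d=2\lceil c_*\tau\rceil,$$

where $c_*$ is an absolute constant fixed in Section V-D. We measure the quality of the sign patterns by

$$\Lambda_b(S)=\max_{\|x\|=1}\ \mathbb E_\pi\Big[\Big(1+\frac{\lambda m}{d}\big(\|\Phi x_\pi\|^2-b\big)\Big)^d\Big]. \tag{2}$$

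The integrand is nonnegative. It is at least one when $\|\Phi x_\pi\|^2\ge b>1$ or $\|\Phi x_\pi\|^2\le b<1$. Hence, for every $S$ and every $x$, the probability that $x_\pi$ violates (1) is at most

$$\Lambda_{b_-}+\Lambda_{1+\delta}\ \text{ for }\Phi,\qquad \Lambda_{b_-}+\Lambda_{b_+}\ \text{ for }\sqrt g\,\Phi. \tag{3}$$

Our main result bounds these quantities.

*Theorem 1:* For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds whenever $0<\delta\le1/2$, $m\delta^2\ge C$ and $M\ge Cm$.

(a) All but a fraction $e^{-m\delta^2/C}$ of the sign matrices satisfy

$$\Lambda_b(S)\le\tfrac12e^{-(1-\eta)mJ(b)}\quad\text{at all three thresholds}. \tag{4}$$

For each such $S$, every $K\le M$ and every distribution of the nonzeros, the ExRIP holds with

$$p\ge1-e^{-(1-\eta)mJ(1+\delta)}\ \text{ for }\Phi,\qquad p\ge1-e^{-(1-\eta)mI(\delta)}\ \text{ for }\sqrt g\,\Phi .$$

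The same bounds hold for $u=x_\pi$, for every $x\in\mathbb C^M$.

(b) Let the nonzeros be standard complex Gaussian. For every $\Psi\in\mathbb C^{m\times M}$ and every $K\ge Cm$, (1) fails with probability at least $e^{-(1+\eta)mI(\delta)}$. For every $S$, with $\Psi=\Phi$ and $K=M$, it fails with probability at least $e^{-(1+\eta)mJ(1+\delta)}$.

Thus the least number of rows that gives $p\ge1-\epsilon$ for all sparsity levels is $(1+o(1))\ln(1/\epsilon)/I(\delta)$, as $\epsilon\to0$ and $M/m\to\infty$. The restriction to sign waveforms and to the structure $SF$ costs nothing at this order. Both exponents behave like $m\delta^2/2$ for small $\delta$. At $\delta=\sqrt2-1$ we have $J(1+\delta)\approx0.0676$ and $I(\delta)\approx0.0961$.

Half of the exponent for $\Phi$ is available with explicit constants and no condition on the dimensions.

*Proposition 1:* Let $m,M\ge1$, $0<\delta<1$ and $\tau=mJ(1+\delta)$. For a uniformly random $S$,

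$$\mathbb E_S\max_{\|x\|=1}\Pr_\pi\big\{\big|\|\Phi x_\pi\|^2-1\big|\ge\delta\big\}\le15\,e^{-\tau/2+5\tau^{2/3}}.$$

### B. Choosing the Sign Patterns

A practical merit of the measures in [1] is that they can be evaluated for given patterns. The measure (2) involves all signals and all permutations, yet it can be evaluated too. We count arithmetic operations and comparisons on real numbers.

*Theorem 2:* Under the hypotheses of Theorem 1, with $C=C(\eta)$ large enough:

(a) For any $S$ and any threshold $b$, a number between $\Lambda_b(S)$ and $e^{\eta\tau}\Lambda_b(S)$ can be computed in $M^C\delta^{-Cm\delta^2}$ operations.

(b) A deterministic algorithm finds a sign matrix satisfying (4) in $M^Cm^{Cm\delta^2}$ operations.

For a target $\epsilon$ we have $m\delta^2=O(\ln(1/\epsilon))$. When $\delta$ is fixed, drawing $S$ at random and testing it therefore produces certified patterns in expected time polynomial in $M$ and $1/\epsilon$. The deterministic algorithm takes time $M^{O(1)}(1/\epsilon)^{O(\ln m)}$.

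We note the limits of these results. The constant $C$ is not optimized, and we claim no numerical gain at the sizes $m=40$ and $m=80$ tabulated in [1]. We do not show that Gold or maximal codes attain the exponent. The converse concerns guarantees that cover all $K$, and better bounds are possible when $K$ is small compared with $m$. As in [1], the results concern conditioning and do not by themselves imply sparse recovery.

## V. PROOFS

We fix $\eta\in(0,1/20)$ and rescale it at the end. The phrase "for large dimensions" means that $\tau$ and $M/\tau$ exceed constants depending only on $\eta$. Write $\psi(t)=-t-\ln(1-t)$.

For a uniform sign vector $s$ and a complex unit vector $v$, we use

$$\mathbb E|s^Tv|^{2k}\le(2k-1)!!,\qquad \mathbb Ee^{t|s^Tv|^2}\le(1-2t)^{-1/2}\quad(0\le t<\tfrac12). \tag{5}$$

The real case is standard [10]. The complex case follows by convexity.

### A. Few Test Signals Suffice

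*Lemma 1:* For all $M,d\ge1$ there are unit vectors $x_1,\dots,x_D\in\mathbb C^M$, with $D\le e^{5d^{2/3}}$, such that

$$\max_{\|x\|=1}|f(x)|\le\sum_{i=1}^D|f(x_i)|$$

for every permutation-invariant polynomial $f(x,\bar x)$ that is homogeneous of degree $d$ in $x$ and of degree $d$ in $\bar x$.

*Proof:* These polynomials are spanned by orbit sums of monomials. An orbit is specified by a multiset of nonzero pairs in $\mathbb Z_{\ge0}^2$ with sum $(d,d)$. For every $t>0$, the number of such multisets is at most

$$e^{2dt}\prod_{k\ge1}(1-e^{-tk})^{-(k+1)}\le\exp\Big(2dt+\sum_{j\ge1}\frac1j\Big(\frac1{(tj)^2}+\frac1{tj}\Big)\Big).$$

Taking $t=d^{-1/3}$ gives at most $e^{5d^{2/3}}$.

We now use the classical construction of Fekete points. Take a basis $f_1,\dots,f_D$ of the restrictions to the sphere, and choose unit vectors $x_i$ that maximize $|\det(f_k(x_i))|$. By Cramer's rule, $f(x)=\sum_iL_i(x)f(x_i)$ with $|L_i(x)|\le1$ on the sphere. ∎

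The test signals do not depend on $S$, and the bound on their number does not depend on $M$.

*Proof of Proposition 1:* Put $X=\|\Phi x_\pi\|^2-1$ and $t=\delta/(2+2\delta)$. We claim that $\mathbb E_Se^{\pm tmX}\le e^{m\psi(2t)/2}$. For the plus sign this is (5). For the minus sign, $1-|s^Tv|^2$ is centered, is at most $1$, and has variance at most $2$. Bennett's bound on its log-moment generating function is then $2(e^t-1-t)\le\psi(2t)/2$.

Let $q=tm\delta$. Then $q\le\tau$ and $q-m\psi(2t)/2=\tau/2$. The proposition is trivial if $q<2$. Otherwise let $k$ be the largest even integer not exceeding $q$. Then

$$(X/\delta)^k\le\big(k/(eq)\big)^ke^{tm|X|}\le e^{2-q}e^{tm|X|},$$

so $\mathbb E_S\mathbb E_\pi(X/\delta)^k\le2e^{2-\tau/2}$ for each $x$. Apply Markov's inequality, and Lemma 1 to $f(x)=\mathbb E_\pi(\|\Phi x_\pi\|^2-\|x\|^2)^k$. ∎

### B. A Single Channel

Number the coordinates of $\mathbb C^N$ from $0$. Call a pair $(v,y)$ in $\mathbb C^N$ *$\zeta$-regular* if $\|v\|=1$ and, with $z=v-y$,

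$$\|z\|_\infty,\quad\max_{n\ne0}|y_n|,\quad|z^Tz|,\quad|z^Ty|,\quad|z^*y|\ \le\ \zeta .$$

For such a pair, $s^Tz$ is nearly a circular Gaussian independent of $s^Ty$. The part $y$ may be real. Define

$$P=|s^Tv|^2-1,\qquad Q=|s^Ty|^2-\|y\|^2,\qquad h=\frac{\lambda}{1-\lambda+\lambda\|y\|^2}.$$

*Lemma 2:* There is an absolute constant $C_0$, and there is $\zeta=\zeta(\eta)\le1/100$, such that for every $\zeta$-regular pair and every $\lambda\in[-5/6,2/5]$:

(i) $\ln\mathbb Ee^{tT}\le C_0\lambda^2$ for $T\in\{\lambda P,\ hQ/2,\ \lambda P-hQ/2\}$ and $t\in\{1,\pm2/5\}$;

(ii) $\ln\mathbb Ee^{hQ/2}+\ln\mathbb Ee^{\lambda P-hQ/2}\le\psi(\lambda)+\eta\lambda^2$.

*Proof:* We may assume $\lambda\ne0$. Since $\|y\|^2\le1.02$, the number $h$ has the sign of $\lambda$, and $|h|\|y\|^2\le1.05|\lambda|$. Let $\chi$ be the larger of $|s^Tv|^2$ and $|s^Ty|^2/\|y\|^2$, omitting the latter if $y=0$. In every case,

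$$|T|\le2|\lambda|(1+\chi),\qquad tT\le2+0.45\chi,$$

because the two squares in $\lambda P-hQ/2$ have opposite signs. Therefore

$$0\le\lambda^{-2}(e^{tT}-1-tT)\le4(1+\chi)^2e^{2+0.45\chi}. \tag{6}$$

By (5), $\mathbb Ee^{0.49\chi}\le15$. The variables in (6) are thus uniformly integrable, with bounded means. Since $\mathbb ET=0$, this proves (i).

Suppose that (ii) fails along a sequence with $\zeta\to0$. Pass to a subsequence on which $\lambda$, $y_0$ and all covariances converge. By Lindeberg's central limit theorem, $(s^Ty,s^Tz)$ converges in law to $(Y,Z)$, where $Y=s_0c+Y'$. Here $c$ is a constant, $Y'$ is a centered Gaussian in $\mathbb R^2\cong\mathbb C$, and $Z$ is a circular Gaussian. The variables $s_0,Y',Z$ are independent. If $\rho=\mathbb E|Y|^2$, then $\mathbb E|Z|^2=1-\rho$.

The function $(\lambda,r)\mapsto\lambda^{-2}(e^{\lambda r}-1-\lambda r)$ extends continuously to $\lambda=0$. By (6), the left side of (ii), divided by $\lambda^2$, converges to the corresponding quantity for $(Y,Z)$, understood by continuity if $\lambda\to0$. It therefore suffices to prove (ii) for $(Y,Z)$, with $\eta=0$ and $\lambda\ne0$.

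Let $\Theta$ be the covariance of $Y'$ and $\sigma=\operatorname{tr}\Theta$, so that $\rho=\sigma+|c|^2$. We have $\det(I-h\Theta)\ge1-h\sigma$, and $h/(1-hr)$ increases with $r$. Hence

$$\mathbb Ee^{h|Y|^2/2}=\frac{\exp\big(\frac h2c^T(I-h\Theta)^{-1}c\big)}{\sqrt{\det(I-h\Theta)}}\le\frac{\exp\big(\frac{h|c|^2}{2(1-h\sigma)}\big)}{\sqrt{1-h\sigma}}\le\frac1{\sqrt{1-h\rho}} .$$

The last step uses $e^r\le1/(1-r)$ for $r<1$. Integration over $Z$ gives

$$\mathbb E\big[e^{\lambda|Y+Z|^2}\mid Y\big]=\frac{e^{h|Y|^2}}{1-\lambda+\lambda\rho}.$$

The product of the two expectations in (ii) is therefore

$$\frac{e^{-\lambda}\big(\mathbb Ee^{h|Y|^2/2}\big)^2}{1-\lambda+\lambda\rho}\le\frac{e^{-\lambda}}{(1-\lambda+\lambda\rho)(1-h\rho)}=\frac{e^{-\lambda}}{1-\lambda}=e^{\psi(\lambda)}.\qquad∎$$

### C. Covering the Inputs

Set $A=7C_0+2$. Consider a family of unit vectors $v(x,\pi)$. A *$\zeta$-cover* of this family is a finite list $\mathcal Y$ with weights $\nu_y\ge e^{-3A\tau}$, $\sum_y\nu_y\le1$, and the following property. For each unit $x$ there is a set of *good* permutations, of probability at least $1-e^{-A\tau}$. Each good $\pi$ is assigned a member $y\in\mathcal Y$ such that $(v(x,\pi),y)$ is $\zeta$-regular, and

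$$\mathbb E_\pi[\mathbf 1_{\rm good}/\nu_y]\le e^{\eta\tau}. \tag{7}$$

*Lemma 3:* Fix $\zeta\in(0,1)$. If $\tau$ and $M/\tau$ are large in terms of $\eta$ and $\zeta$, then the family $Ux_\pi$ has a $\zeta$-cover in which the bad permutations have probability at most $\frac12e^{-A\tau}$. Each member has the form $a'e_0+Uc$, where $\|c\|\le1$ and $c$ has at most $2\tau+2$ nonzeros.

The separation of heavy and light entries below follows [7]. Flattening by a Fourier transform is the idea of [14].

*Proof:* Write $x=a\mathbf 1/\sqrt M+w$ with $\sum_iw_i=0$. Then $|a|^2+\|w\|^2=1$ and $Ux_\pi=ae_0+Uw_\pi$. Put $\xi=\zeta/100$, $B=512A/\xi^4$ and $k=B\tau$. We may assume $(k+2)/M\le\xi^2/2$.

*Flatness.* For any numbers $f_j$ with $|f_j|\le\mu$,

$$\Pr\Big\{\Big|\sum_iw_if_{\pi(i)}\Big|>t\mu\Big\}\le4e^{-t^2/64}. \tag{8}$$

Indeed, the sum has mean zero. Reveal the values $\pi(i)$ in order of decreasing $|w_i|$. Exchanging the position of $i$ with that of a later index changes the sum by at most $4\mu|w_i|$. Azuma's inequality, applied to the real and imaginary parts, gives (8). In particular, $\|Uw_\pi\|_\infty\le\xi$ except with probability $4Me^{-\xi^2M/64}$.

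*Pairings.* Call an index $i$ *heavy* if $|w_i|^2>1/k$, and *light* otherwise. There are at most $k$ heavy indices. Two indices are *partners* if they occupy distinct opposite frequencies. For each frequency with $j=-j$, add a dummy light index of value zero as the partner of its occupant.

For odd $M$, the partners form a uniform perfect matching on $M+1$ indices. For even $M$, they form a uniform perfect matching on $M+2$ indices, conditioned on the two dummies not being partners. That event has probability at least $1/2$. We may thus work with a uniform matching and double all probabilities.

Define

$$\Gamma_1=\sum_{\text{light partners }\{i,i'\}}w_iw_{i'},\qquad\Gamma_2=\sum_{\text{light }i\text{ with a heavy partner}}|w_i|^2 .$$

All pairs have the same probability of being matched, and it is at most $1/M$. Also $|\sum_{\rm light}w_i|=|\sum_{\rm heavy}w_i|\le\sqrt k$. Hence $|\mathbb E\Gamma_1|\le(k+1)/(2M)$ and $\mathbb E\Gamma_2\le k/M$.

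Reveal the partners of the light indices in order of decreasing $|w_i|$. When $i$ is reached, every unmatched light index has modulus at most $|w_i|$. Transposing two possible partners of $i$ alters two pairs, and so changes either sum by at most $4|w_i|^2$. Since $\sum_{\rm light}|w_i|^4\le1/k$, Azuma's inequality gives

$$|\Gamma_1|\le\xi^2,\qquad \Gamma_2\le\xi^2,$$

except with probability $O(e^{-\xi^4k/256})=O(e^{-2A\tau})$.

Let $R_\pi$ be the number of pairs of heavy partners. There are at most $(k^2/2)^r/r!$ collections of $r$ disjoint heavy pairs. Each occurs in a uniform matching with probability at most $(2/M)^r$. Therefore

$$\Pr\{R_\pi\ge r\}\le2p_r,\qquad p_r=\frac{(k^2/M)^r}{r!}.$$

Let $r_0$ be the least $r$ with $p_r\le e^{-2A\tau}$. Declare $\pi$ good if $R_\pi<r_0$ and the above bounds on $Uw_\pi$, $\Gamma_1$ and $\Gamma_2$ hold. The bad permutations have probability $O(e^{-2A\tau})\le\frac12e^{-A\tau}$.

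*The list.* For each $r<r_0$, consider every set $\Omega$ consisting of the frequencies with $j=-j$ and of $r$ further pairs $\{j,-j\}$. Take a $\xi$-net of the unit ball of $\mathbb C\times\mathbb C^\Omega$. For each net point $(a',c)$, include $a'e_0+Uc$ in $\mathcal Y$. This contributes at most

$$N_r=\frac{M^r}{r!}(3/\xi)^{4r+6}$$

members. Give each of them the weight $1/(r_0N_r)$, so that the weights sum to at most one.

For any fixed $\gamma\in(0,1)$, we have $r_0\le\lceil\gamma\tau\rceil$ once $M/\tau$ is large. Thus, for $r<r_0$,

$$N_rp_r=\frac{k^{2r}}{r!^2}(3/\xi)^{4r+6}\le(eB/\gamma)^{2\gamma\tau}(3/\xi)^{4\gamma\tau+6}\le e^{\eta\tau/2},$$

if $\gamma$ is chosen small and then $\tau$ is large. Since $p_r>e^{-2A\tau}$, the weights are at least $e^{-3A\tau}$. We will assign to each good $\pi$ a member with $r=R_\pi$. The left side of (7) is then at most $2r_0^2e^{\eta\tau/2}\le e^{\eta\tau}$.

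*Regularity.* Given a good $\pi$, let $\Omega$ consist of the frequencies with $j=-j$ and those occupied by pairs of heavy partners. Put

$$y^0=ae_0+U(w_\pi\mathbf 1_\Omega),\qquad z^0=U(w_\pi\mathbf 1_{\Omega^c}).$$

We have $\|U(w_\pi\mathbf 1_\Omega)\|_\infty\le\sqrt{(k+2)/M}\le\xi$, so $\|z^0\|_\infty\le2\xi$. The matrix $U^TU$ maps frequency $j$ to $-j$, and $\Omega=-\Omega$. It follows that

$$|(z^0)^Ty^0|=|(z^0)^*y^0|=|az^0_0|\le2\xi,\qquad|(z^0)^Tz^0|\le2|\Gamma_1|+2\sqrt{\Gamma_2}\le4\xi,$$

where the last bound uses Cauchy–Schwarz on the heavy–light pairs. Replace $(a,w_\pi\mathbf 1_\Omega)$ by a nearest net point. The resulting $y$ satisfies $\|y-y^0\|\le2\xi$ and $\max_{n\ne0}|y_n|\le\xi$. Hence $(Ux_\pi,y)$ is $\zeta$-regular. ∎

### D. All Channels

The next lemma needs only limited independence, which we will exploit in Section V-G.

*Lemma 4:* Let $v(x,\pi)\in\mathbb C^N$ have a $\zeta$-cover, with $\zeta$ as in Lemma 2. Let $R$ be an $m\times N$ matrix of $2d$-wise independent uniform signs, independent of $\pi$. Put $W=\lambda(\|Rv\|^2-mb)$. For large $\tau$ there is an event $\mathcal G$, depending only on $R$ and of probability at least $1-2e^{-\eta\tau}$, such that

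$$\mathbb E_{R,\pi}\big[\mathbf 1_{\mathcal G}(1+W/d)^d\big]\le e^{-(1-10\eta)\tau}\quad\text{for every unit }x. \tag{9}$$

*Proof:* We have

$$m\big(\lambda(b-1)-\psi(\lambda)\big)=\tau,\qquad m\lambda^2\le7\tau,\qquad0\le m\lambda(b-1)\le4\tau .$$

The two inequalities follow from $J(b)\ge(b-1)^2/(2\max\{1,b\}^2)$.

Discard the members of $\mathcal Y$ that belong to no regular pair. Let $P_i,Q_i$ be the variables of Lemma 2 for the $i$th row of $R$. Let $\mathbb E_0$ denote expectation under fully independent signs. Then $W=\lambda\sum_iP_i-m\lambda(b-1)$. Define

$$V_y=\frac h2\sum_iQ_i-m\ln\mathbb E_0e^{hQ/2}-\eta\tau-\ln\frac1{\nu_y},\qquad\mathcal G=\{V_y\le0\text{ for all }y\in\mathcal Y\}.$$

By construction and by Lemma 2(ii), for a regular pair,

$$\mathbb E_0e^{V_y}=\nu_ye^{-\eta\tau},\qquad\mathbb E_0e^{W-V_y}\le e^{-(1-8\eta)\tau}/\nu_y. \tag{10}$$

For any unit $v$, (5) and the proof of Lemma 2(i) also give $\mathbb E_0e^W\le e^{7C_0\tau}$.

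Let $X$ be any of $W$, $V_y$ and $W-V_y$, the last for a regular pair. It is a sum of $m$ variables covered by Lemma 2(i), plus a constant of modulus at most $(7C_0+3A+5)\tau$. Hence $\mathbb E_0e^{2|X|/5}\le2e^{C_1\tau}$ with $C_1$ absolute. For even $d$ we have, pointwise,

$$(1+X/d)^d\le e^X+(X/d)^d,\qquad(X/d)^d\le\big(5/(2e)\big)^de^{2|X|/5}\le e^{2|X|/5-d/12}.$$

We now fix $c_*$ so that $2e^{C_1\tau-d/12}\le\Delta:=e^{-(3A+2)\tau}$ for $\tau\ge1$. In particular $d\ge2A\tau$. Since $X$ is quadratic in the signs, its first $d$ moments are the same under $\mathbb E$ and $\mathbb E_0$. Thus

$$\mathbb E(X/d)^d\le\Delta,\qquad\mathbb E(1+X/d)^d\le\mathbb E_0e^X+\Delta. \tag{11}$$

By (10) and (11), $\Pr\{V_y>0\}\le2\nu_ye^{-\eta\tau}$. Summing over $y$ bounds the probability that $\mathcal G$ fails.

Let $\pi$ be good, with assigned member $y$. On $\mathcal G$ we have $W\le W-V_y$. Separating the cases $W\ge-d$ and $W<-d$ gives

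$$\mathbf 1_{\mathcal G}(1+W/d)^d\le\big(1+(W-V_y)/d\big)^d+(W/d)^d .$$

The expectation over $R$ is at most $e^{-(1-8\eta)\tau}/\nu_y+2\Delta$. For a bad $\pi$, (11) gives the bound $e^{7C_0\tau}+\Delta$. Averaging over $\pi$ with (7), we obtain at most $e^{-(1-9\eta)\tau}+4e^{-2\tau}$. This proves (9). ∎

*Proof of Theorem 1(a):* Apply Lemmas 3 and 4 with $v=Ux_\pi$ and $R=S$. Apply Lemma 1 to the nonnegative polynomial

$$f_S(x)=\mathbb E_\pi\Big(\|x\|^2+\frac{\lambda m}d\big(\|\Phi x_\pi\|^2-b\|x\|^2\big)\Big)^d,$$

whose maximum on the sphere is $\Lambda_b(S)$. For large dimensions,

$$\mathbb E[\mathbf 1_{\mathcal G}\Lambda_b(S)]\le e^{5d^{2/3}}e^{-(1-10\eta)\tau}\le e^{-(1-11\eta)\tau}.$$

By Markov's inequality,

$$\Pr\big\{\Lambda_b(S)>e^{-(1-12\eta)\tau}\big\}\le3e^{-\eta\tau}. \tag{12}$$

Take a union over the three thresholds and rescale $\eta$. This gives (4), and (3) gives the remaining claims. ∎

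### E. The Converse

*Proof of Theorem 1(b):* We use the beta factorization of [11]–[13]. We also use Grünbaum's inequality [15]: a linear functional of a log-concave random vector is at least its mean with probability at least $1/e$.

Condition on the support. Let $\sigma_1,\dots,\sigma_m$ be the singular values of the corresponding submatrix of $\Psi$. Let $E_1,\dots,E_K$ be independent unit exponentials, and put $G=\sum_{i\le m}E_i$ and $G'=\sum_{i>m}E_i$. By unitary invariance, $\|\Psi u\|^2/\|u\|^2$ has the law of $XY$, where

$$X=\frac Km\cdot\frac G{G+G'},\qquad Y=\frac mK\sum_{i\le m}\sigma_i^2\frac{E_i}G .$$

The variables $X$ and $Y$ are independent. If $Y\ge g$, then $X>b_+$ violates (1). If $Y<g$, then $X<b_-$ violates (1). The failure probability is thus at least the smaller of $\Pr\{X>b_+\}$ and $\Pr\{X<b_-\}$.

For $\Psi=\Phi$ and $K=M$, we have $\sum_i\sigma_i^2=M$. Then $Y$ is a linear functional on the simplex with mean $1$, so $\Pr\{Y\ge1\}\ge1/e$. In this case the failure probability is at least $e^{-1}\Pr\{X>1+\delta\}$.

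It remains to bound the tails of $X$ at a threshold $b$. Put $t=G/m$. The variable $X$ decreases with $G'$, and at $G'=K-m$ it satisfies

$$X-1=\frac{(K-m)(t-1)}{K+m(t-1)}.$$

Fix a small $\xi>0$ and let $K/m$ be large. Then $X$ lies strictly beyond $b$ whenever $(t-1)/(b-1)\in[1+\xi,1+2\xi]$ and $G'$ lies on the appropriate side of its mean $K-m$. The latter event is independent of $t$ and has probability at least $1/e$.

By Stirling's bound, $t$ has density at least $\sqrt m\,e^{-mJ(t)}/(et)$. On the stated interval, $J(t)\le(1+O(\xi))J(b)$. The interval has length $\xi|b-1|\ge1/\sqrt m$ when $m\delta^2$ is large. The tail probability is therefore at least an absolute constant times $e^{-(1+O(\xi))\tau}$. Choose $\xi$ small and then $C$ large. ∎

### F. Computing the Quality Measure

*Proof of Theorem 2(a):* We first evaluate $f_S(x)$ for a given $x$. It suffices to know the mixed moments of $\Phi x_\pi$ and its conjugate, up to degree $d$ in each.

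Let $\Phi_j$ be the $j$th column of $\Phi$. Introduce formal vectors $\theta,\theta'$ of length $m$, and a formal variable $t_{\alpha\alpha'}$ for each $(\alpha,\alpha')\ne(0,0)$. Expand

$$\prod_{j}\Big(1+\sum_{\alpha,\alpha'}t_{\alpha\alpha'}\frac{(\theta^T\Phi_j)^\alpha(\theta'^T\bar\Phi_j)^{\alpha'}}{\alpha!\,\alpha'!}\Big),$$

discarding terms of degree above $d$ in $\theta$ or in $\theta'$. Replace each monomial $t_{\alpha_1\alpha_1'}\cdots t_{\alpha_k\alpha_k'}$ by the average of $\prod_rx_{i_r}^{\alpha_r}\bar x_{i_r}^{\alpha_r'}$ over distinct $i_1,\dots,i_k$. By exchangeability, the result is the truncated joint moment generating function of $\Phi x_\pi$ and its conjugate. The required averages are, up to known factorials, coefficients of $\prod_i(1+\sum t_{\alpha\alpha'}x_i^\alpha\bar x_i^{\alpha'})$.

By the count in Lemma 1, each truncated product has at most

$$\binom{m+d}d^2(d+1)^2e^{5d^{2/3}}=\delta^{-O(\tau)}$$

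terms. One evaluation therefore costs $M\delta^{-O(\tau)}$ operations.

Next we list a net of the sphere modulo permutations. Fix $\xi>0$. Set the entries of $x$ of modulus below $\xi/\sqrt M$ to zero. Round the others inward, with relative error at most $\xi$, to a polar grid of $n=O_\xi(\ln M)$ values. For each grid value, round the total energy it carries down to a multiple of $\xi^2/n$, and keep the fewest copies that reach this energy. These steps move $x$ by at most $3\xi$, or $6\xi$ after normalization. Up to order, the result is determined by $n$ nonnegative integers with sum at most $n/\xi^2$. There are $M^{O_\xi(1)}$ possibilities.

Finally, $f_S(x)^{1/d}$ is the $L^d$ norm of $x_\pi^*Lx_\pi$ for a Hermitian matrix $L$. Let $\kappa=\Lambda_b(S)^{1/d}$. By polarization, $\operatorname{Re}(x_\pi^*Lx'_\pi)$ has $L^d$ norm at most $\kappa\|x\|\|x'\|$. Hence $f_S^{1/d}$ is $2\kappa$-Lipschitz on the sphere, and

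$$\max_{\rm net}f_S\le\Lambda_b(S)\le(1-12\xi)^{-d}\max_{\rm net}f_S .$$

Choose $\xi=\xi(\eta)$ so that $(1-12\xi)^{-d}\le e^{\eta\tau}$, and output the right side. ∎

### G. The Deterministic Construction

*Proof of Theorem 2(b):* We take $S=R\Sigma$. The matrix $\Sigma$ folds the time slots into a small number of groups, and $R$ has limited independence. Reduction in stages with limited independence is the strategy of [11].

Put $l=\lceil\log_2M\rceil$, $\mu=(ml)^{-5}$ and $N=\lceil(12l/\mu)^2\rceil$. If $N\ge M$, take $\Sigma=I$, so that (12) applies directly, and go to the search below.

*Folding.* Keep slot $0$ as a group by itself. Split the other slots into $N$ groups of size at most $2M/N$. Column $n$ of $\Sigma$ has a single entry $\sigma_n=\pm1$, in the row of its group, with $\sigma_0=1$. Then $R\Sigma$ is a sign matrix whenever $R$ is. Let $H=U^*\Sigma^T\Sigma U-I$. We choose the signs so that

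$$\text{all entries of }H\text{ and of }\Sigma U\text{ have modulus at most }\mu. \tag{13}$$

For random signs, each entry is a polynomial of degree at most two with mean square at most $4/N$. Bonami's inequality [16, Th. 9.21] bounds its $L^{2l}$ norm by $2l-1$ times its $L^2$ norm. The sum of the $2l$th absolute moments of all entries is thus at most

$$2M^2(4l/\sqrt N)^{2l}\le\mu^{2l}.$$

Fix the signs one at a time without increasing the conditional expectation of this sum. This achieves (13).

Each conditional expectation takes $M^{O(1)}$ operations. Indeed, an entry of $\Sigma U$ is a sum of independent terms. An entry of $H+I$ is a sum, over independent groups, of products of two such sums. Their mixed moments of order $O(l)$ follow by repeated binomial expansion.

*A moment bound.* Let $w$ be as in Lemma 3. We claim that

$$\|w_\pi^*Hw_\pi\|_{L^d}\le4d^2\mu, \tag{14}$$

and that the same holds for $w_\pi^TH'w_\pi$ whenever $H'$ has entries of modulus at most $\mu$.

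Expand the $d$th absolute power, and group the $2d$ frequency indices by their pattern of equalities. A pattern with $k$ classes has $M!/(M-k)!$ terms, each with coefficient at most $\mu^d$ in modulus. The expectation of each monomial is $(M-k)!/M!$ times a sum over $k$ distinct indices of $w$. By inclusion–exclusion, that sum is a signed sum of $k!$ products of power sums $\sum_iw_i^\alpha\bar w_i^{\alpha'}$. These vanish when $\alpha+\alpha'=1$, and have modulus at most one otherwise. The sum of $k!$ over all patterns is at most $(2d)^{2d}$, which proves (14).

*Folding preserves the cover.* Let $v=Ux_\pi$, and take the cover of Lemma 3 with parameter $\zeta/2$. Let $H'=U^T(\Sigma^T\Sigma-I)U$, which is $H$ with its rows permuted. By (14), (8) and (13), for large dimensions,

$$|w_\pi^*Hw_\pi|,\ |w_\pi^TH'w_\pi|\le4ed^2\mu,\qquad\|Hw_\pi\|_\infty,\ \|\Sigma Uw_\pi\|_\infty\le ml\mu,$$

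except with probability $2e^{-d}+8Me^{-(ml)^2/64}\le\frac12e^{-A\tau}$. Add these conditions to the definition of a good permutation.

Each member $y=a'e_0+Uc$ has $\|c\|_1\le m$, and $\Sigma^T\Sigma-I$ annihilates $e_0$. Hence $\Sigma$ changes every bilinear or Hermitian product among $v$ and $y$ by $O(m^2l\mu)$. It preserves coordinate $0$, and all other coordinates of $\Sigma v$ and $\Sigma y$ are $O(ml\mu)$. These errors tend to zero as $m$ grows.

Let $v'=\Sigma v/\|\Sigma v\|$, or any unit vector if $\Sigma v=0$. The vectors $\Sigma y$, with the same weights, then form a $\zeta$-cover of the family $v'$. So Lemma 4 applies to $W=\lambda(\|Rv'\|^2-mb)$.

For $S=R\Sigma$ we have

$$\frac{\lambda m}d\big(\|\Phi x_\pi\|^2-b\big)=\frac Wd+\frac\lambda d\,(w_\pi^*Hw_\pi)\,\|Rv'\|^2 .$$

By (5) and (14), the last term has joint $L^d$ norm at most $8d^2m\mu\le1/d$. The $d$th root of the right side of (9) is at least $1/e$. By Minkowski's inequality, including the last term therefore multiplies the bound (9) by at most $e^e$. Lemma 1 now gives (12) for $S=R\Sigma$, exactly as before.

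*Search.* Let $d$ be the largest of the three degrees. Polynomials of degree less than $2d$ over a binary field give a $2d$-wise independent sample space for $R$ of size at most

$$\big(2m(N+1)\big)^{2d}=(ml)^{O(d)}\le M^{O(1)}m^{O(d)}.$$

The last step uses $l^k\le k^ke^l$ and $d=O(m)$.

By (12), some $R$ in this space satisfies $\Lambda_b(R\Sigma)\le e^{-(1-12\eta)\tau}$ at all three thresholds. Apply Theorem 2(a) to each candidate, and return the first whose three computed bounds are at most $e^{-(1-13\eta)\tau}$. Since $1/\delta\le m$ and $d=O(m\delta^2)$, the total cost is $M^Cm^{Cm\delta^2}$. Rescaling $\eta$ gives (4). ∎
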